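\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\parindent=0pt
\parskip=.2cm

\begin{center}
\Large\bf Model-free regulation of analytic single-input systems\\ in the generalized triangular form\\ with unknown and singular equilibria
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} We study control systems in the generalized triangular form (GTF), in which each variable acts on the previous one through a map that is merely onto. We give one explicit time-varying dynamic feedback, which uses only the dimension of the system and a bound on the initial state. It drives every time-invariant real-analytic single-input GTF system to an equilibrium with a prescribed first coordinate, in a prescribed time or asymptotically, and the control converges. The equilibrium is not known in advance and need not be unique, and the linearization there may be uncontrollable. Bounded disturbances are allowed if their effect vanishes at these equilibria. A second explicit feedback treats time-periodic multi-input systems with a known equilibrium, at which the links have homogeneous leading terms of unknown degrees satisfying a spanning condition. It yields an input-to-state stability estimate for disturbances whose effect vanishes at that equilibrium.

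\section{INTRODUCTION}

Backstepping builds a feedback for a triangular system $\dot x_i=f_i(x_1,\dots,x_{i+1})$, $x_{n+1}=u$, by treating $x_{i+1}$ as the control of the $i$th equation. We call the map $x_{i+1}\mapsto f_i$ the $i$th \emph{link}. In the classical theory the links have nonvanishing derivatives \cite{kor,kkk}. That theory has been extended to unknown parameters combined with disturbances \cite{fkk,kka} and to links that behave like odd powers \cite{cp,ql}. When the links are only required to be onto, one speaks of the generalized triangular form (GTF). Such systems are globally controllable \cite{kp}. Their global stabilization by smooth periodic feedback is due to Pavlichkov and Ge \cite{pg}, and Dashkovskiy and Pavlichkov \cite{dp} obtained input-to-state stability (ISS) in the sense of \cite{sontag}. Both stabilization theorems need a given equilibrium at which every link is regular. Both derive the feedback from the exact model by a compactness argument.

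A second line of research, going back to \cite{nus,mar}, asks how little must be known about a plant in order to control it. Funnel control \cite{irs,bir,survey} and prescribed performance control \cite{br} need no model, but they restrict the links. In \cite{bir} a non-monotone nonlinearity is admitted only at the input, and in \cite{br} the derivatives of the links have known signs and stay away from zero. The asymptotic funnel controller of \cite{lt} and the dither controller of \cite{wtp} concern relative degree one. The results on unknown powers \cite{sqs,ml} concern links of power type, and their exact stabilization statements use a known equilibrium and a priori information on the powers or the nonlinearities.

This paper asks whether surjectivity by itself is enough, with no model and no condition on the links at an equilibrium. For time-invariant analytic single-input systems, Theorem 1 shows that it is enough for exact set-point regulation. Making $x_1$ converge by shrinking a funnel is easy. The difficulty is to keep the other variables and the control bounded, since each step of backstepping differentiates the previous virtual control. Near a zero of order $p$ of a link, the virtual control has to be centred at that zero and scaled by the $p$th root of the required velocity. Here the zero, the order and the sign are unknown, and the link may have infinitely many zeros, some of even order. We know of no earlier result that achieves exact regulation in this situation. Theorem 2 shows that, if the equilibrium is known, an ISS estimate as in \cite{dp} also holds without a model, including vector variables and singular equilibria.

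Several ingredients are borrowed. Nested normalized errors are used in \cite{br}, the probing function $s\sin s$ in funnel control \cite{survey}, and gains that grow without bound in finite time in \cite{song}. An adjustable scale is used in the zooming technique of \cite{bl}. The phase locking behind Theorem 2 is related to sliding-mode extremum seeking \cite{dra}. The new part is the mechanism that finds the centre and the scale, which is analysed in Sections 5 and 6.

\section{PRELIMINARIES}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\|\cdot\|$ for the $L_\infty$ norm, and ${\rm conv}$ for the convex hull. The notation $g_1\asymp g_2$ means that $g_1=O(g_2)$ and $g_2=O(g_1)$. Solutions are understood in the sense of Carath\'eodory, and relations involving derivatives hold almost everywhere. The letter $C$ denotes constants that may change from line to line.

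\begin{definition}
{\em A feedback, together with a rule for initializing it from $x^0=x(0)$, \emph{yields ISS} if there are $\beta\in{\cal KL}$ and $\gamma\in{\cal K}$ such that $|x(t)|\le\beta(|x^0|,t)+\gamma(\|\delta\|)$ for all $t\ge0$, all $x^0$ and all disturbances $\delta\in L_\infty$.}
\end{definition}

The speed of convergence is chosen by the designer. Fix $T\in(0,\infty]$, $K>0$ and a $C^1$ function $\Lambda$ on $[0,T)$ such that
\begin{equation}\label{Lam}
\Lambda(0)=1,\qquad 0\le\dot\Lambda\le K\Lambda^2,\qquad \Lambda(t)\to\infty\ \mbox{ as } t\to T.
\end{equation}
Put $w=e^{1-\Lambda}$. The choice $\Lambda=1+Kt$ gives $w=e^{-Kt}$, and $\Lambda=T/(T-t)$ gives a prescribed finite time $T$.

The feedbacks are built from two elementary functions. For $\Lambda\ge1$, $s\ge1$ and $d\in\R$ let
\[
F(\Lambda,s,d)=\frac{s\,d}{s+\exp(\Lambda-\Lambda^2d^2)},\qquad M(\Lambda,s,d)=\sqrt{F^2+w^2}.
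\]
The next lemma says that $F$ is uniformly close to the identity, although its slope is very small wherever its value is very small.

\begin{lemma}\label{LF}
{\em (i) $F$ is odd and increasing in $d$, and $|F|\le|d|$.

(ii) $|F-d|\le\min\{e^\Lambda/s,\ \sqrt{2/\Lambda}\}$.

(iii) If $|d|\le1$, then $|\partial_sF|\le M$ and $|\partial_dF|+|\partial_\Lambda F|\le7s\Lambda^2M$.}
\end{lemma}

{\bf Proof.} Write $E=\exp(\Lambda-\Lambda^2d^2)$ and $F=\chi d$, where $\chi=s/(s+E)\in(0,1)$ increases with $|d|$. This gives (i).

We have $|F-d|\le\min\{|d|,|d|E/s\}$ and $|d|E\le e^\Lambda$. If $d^2>2/\Lambda$, then $|d|E\le|d|e^{-\Lambda^2d^2/2}\le1/\Lambda$. This gives (ii).

For $|d|\le1$, differentiation gives $|\partial_sF|\le|F|$, $|\partial_\Lambda F|\le(1+2\Lambda)|F|$ and $|\partial_dF|\le\chi+2\Lambda^2|F|$. If $|d|\ge1/\Lambda$, then $\chi\le\Lambda|F|$. Otherwise $E\ge1/w$ and $\chi\le sw$. This gives (iii). \eop

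For $m\ge1$ and $\vartheta\ge0$ let
\[
G_m(\vartheta)=\big(\sinh(\vartheta\sin\vartheta^{3}),\ \sinh(\vartheta\sin\vartheta^{5}),\ \dots,\ \sinh(\vartheta\sin\vartheta^{2m+1})\big)\in\R^m .
\]
Then $|G_m|\le\sqrt m\,e^\vartheta$ and $|dG_m/d\vartheta|\le Ce^\vartheta(1+\vartheta)^{2m+1}$.

\begin{lemma}\label{LG}
{\em For each $\xi\in\R^m$ and $\varepsilon>0$ there is $C_0$ such that, for every $\ell\ge0$, some $\vartheta\in[0,\ell+C_0]$ satisfies $|e^{-\ell}G_m(\vartheta)-\xi|<\varepsilon$.}
\end{lemma}

{\bf Proof.} Put $L=\ell+C_0-1$, $\psi_k(\vartheta)=\vartheta\sin\vartheta^{2k+1}$ and $y_k={\rm arsinh}(e^\ell\xi_k)$. For large $C_0$ we have $|y_k|\le\ell+\ln(1+2|\xi|)\le L$. On each subinterval of $[L,\infty)$ of length $2\pi L^{-2k}$, the function $\psi_k$ takes every value in $[-L,L]$. Hence there are $L=\vartheta_0\le\dots\le\vartheta_m\le L+1$ with $\vartheta_k-\vartheta_{k-1}\le2\pi L^{-2k}$ and $\psi_k(\vartheta_k)=y_k$.

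Now $\vartheta_m-\vartheta_k=O(L^{-2k-2})$, and the derivative of $\psi_k$ is $O(L^{2k+1})$ on $[L,L+1]$. So $\psi_k(\vartheta_m)=y_k+O(1/L)$. Since $\cosh y_k\le e^\ell(1+|\xi|)$, we get $|e^{-\ell}G_m(\vartheta_m)-\xi|\le C(1+|\xi|)/L$ with $C$ depending only on $m$. This is less than $\varepsilon$ for large $C_0$. \eop

\section{MAIN RESULTS}

The plant is
\begin{equation}\label{sys}
\dot x_i=f_i(t,X_i,x_{i+1})+\Phi_i(t,X_i,\delta(t)),\qquad i=1,\dots,n.
\end{equation}
Here $x_i\in\R^{m_i}$, $X_i=(x_1,\dots,x_i)$, $x=X_n$ is the measured state, $u=x_{n+1}$ is the control, and $\delta\in L_\infty$ is a vector disturbance. Both theorems use the following assumptions.

\begin{enumerate}
\item[A1:] The maps $f_i$ and $\Phi_i$ are continuous and periodic in $t$ with a common period. They are locally Lipschitz in $(x,u)$, uniformly in $t$ and in bounded $\delta$.
\item[A2:] ${\rm conv}\,f_i(t,X_i,\R^{m_{i+1}})=\R^{m_i}$ for all $t$, $X_i$ and $i$.
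\end{enumerate}

For $m_i=1$, A2 says exactly that the link is onto. Theorem 1 uses in addition A3, and Theorem 2 uses A4 instead.

\begin{enumerate}
\item[A3:] All $x_i$ and $u$ are scalar, and each $f_i$ is independent of $t$ and real-analytic in $x_{i+1}$.
\item[A4:] $\Phi_i(t,0,\delta)\equiv0$. There are real numbers $p_i\ge1$ such that $\lambda^{-p_i}f_i(t,0,\lambda v)\to H_i(t,v)$ as $\lambda\downarrow0$, uniformly in $t$ and in bounded $v$, where ${\rm conv}\,H_i(t,\R^{m_{i+1}})=\R^{m_i}$ for all $t$.
\end{enumerate}

The systems of \cite{dp}, with the equilibrium moved to the origin, satisfy A1, A2 and A4 with $p_i=1$. The controllers below know nothing about $f_i$, $\Phi_i$, $p_i$, the period or $\|\delta\|$. Like funnel controllers, they are defined only on an open subset of the extended state space. The following elementary example shows that this cannot be avoided.

{\bf Example 1.} Consider a controller $\dot\zeta=g(t,x,\zeta)$, $u=k(t,x,\zeta)$ with $g$ and $k$ continuous on all of $[0,t_1]\times\R\times\R^l$, where $0<t_1\le1$. Suppose that it starts from $\zeta^0$ when $x(0)=1$. Put
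\[
P(x)=1+\max\{|g(t,x,\zeta)|+|k(t,x,\zeta)|:\ 0\le t\le t_1,\ |\zeta-\zeta^0|\le1\}.
\]
Take a smooth $\psi$ with $\psi(0)=0$ and $\psi(x)\ge P(x)(1+2x^2/t_1)$ for $x\ge1$. The plant $\dot x=\psi(x)+u$ satisfies A1--A4. While $t\le t_1$ and $|\zeta-\zeta^0|\le1$, we have $\dot x\ge2P(x)x^2/t_1$. So $t$ and $\zeta$ change by at most $t_1/2$ as $x$ runs through $[1,\infty)$, and the solution escapes before time $t_1$.

Under A3, an \emph{equilibrium} is a point $(x^*,u^*)$ at which all $f_i$ vanish. Let $a\in\R$ be the desired value of $x_1$, and let $R>0$. For $|z|<1$ put
\[
N(z)=\frac1{1-z^2}\,\sin\frac1{1-z^2}.
\]
Let $\tau_i(t)=\int_0^t\Lambda^{6i}$. The first controller has states $c_i\in\R$ and $b_i>0$. Starting from $\alpha_0=a$ and $\rho_1=Rw$, define for $i=1,\dots,n$
\begin{equation}\label{c1}
\begin{aligned}
z_i&=\frac{x_i-\alpha_{i-1}}{\rho_i}-\sin\tau_i, & s_i&=\frac1{1-z_i^2},\\
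\alpha_i&=c_i+F\big(\Lambda,s_i,N(z_i)-c_i\big),\quad & \rho_{i+1}&=\frac{R\,b_i}{(1+b_i)\Lambda s_i},\\
\dot c_i&=\Lambda^{6i-2}(\alpha_i-c_i), & \dot b_i&=\Lambda^{6i-2}\Big(\sqrt{(\alpha_i-c_i)^2+w^2}-b_i\Big),
\end{aligned}
\end{equation}
and set $u=\alpha_n$. The domain of the controller is the set where all $|z_i|<1$. Roughly speaking, $N$ searches for a zero of the link and $c_i$ records it. The term $\sin\tau_i$ rules out zeros of even order and forces an oscillation, whose size $b_i$ reveals the correct scale.

\begin{theorem}\label{T1}
{\em Let A1--A3 hold. Suppose that the $\Phi_i$ vanish, for all $t$ and $\delta$, at every equilibrium with $x_1^*=a$. Take any $x^0\in\R^n$, any $\delta\in L_\infty$ and any $R\ge8(1+|a|+|x^0|)$. Then the solution of (\ref{sys}), (\ref{c1}) with $x(0)=x^0$, $c_i(0)=0$, $b_i(0)=1$ has the following properties.
\begin{enumerate}
\item[(i)] It exists on $[0,T)$, and $|x_1(t)-a|<2Rw(t)$.
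\item[(ii)] As $t\to T$, the pair $(x(t),u(t))$ tends to an equilibrium $(x^*,u^*)$ with $x_1^*=a$. Moreover, $c_i\to x_{i+1}^*$ and $b_i\to0$.
\item[(iii)] Each $x_{i+1}^*$ is a zero of $f_i(X_i^*,\cdot)$ of odd order $p_i$, and
\[
|x(t)-x^*|+|u(t)-u^*|=O(w(t)^\mu)\qquad\mbox{for every }\mu<1/(p_1\cdots p_n).
\]
\end{enumerate}
The equilibrium and the constant in (iii) may depend on the solution.}
\end{theorem}

If $T<\infty$, holding the limit value of the control after time $T$ keeps the state at $x^*$. A constant disturbance acting through time-invariant $\Phi_i$ needs no vanishing condition, since it can be absorbed into the $f_i$.

As an illustration, take the system $\dot x_1=x_2^3-(1-x_1^2)x_2$, $\dot x_2=u$ of \cite{kp,pg,dp} with $a=1$. The only equilibrium with $x_1^*=1$ is singular, so the theorems of \cite{pg,dp} do not apply to it, whereas Theorem 1 does.

{\bf Example 2.} For $T=\infty$, Theorem 1 cannot be extended to periodic links or to nonvanishing time-varying disturbances, whatever controller is used. Suppose that $\dot x_1=x_2^3+\sin t$, $\dot x_2=u$ had a solution with $x$ and $u$ bounded and $x_1$ convergent. By the Arzel\`a--Ascoli theorem, a subsequence of $x_2(\cdot+2\pi k)$ would converge to a Lipschitz function whose cube is $-\sin t$. No such function exists.

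The second controller has states $\varphi_i\in\R$. Starting from $\alpha_0=0$, $\rho_1=Rw$ and $\omega_1=\Lambda^2$, and writing $r_i=\rho_i\omega_i$, define for $i=1,\dots,n$
\begin{equation}\label{c2}
\begin{gathered}
z_i=\frac{x_i-\alpha_{i-1}}{\rho_i},\qquad s_i=\frac1{1-|z_i|^2},\qquad \dot\varphi_i=\omega_is_i,\qquad \vartheta_i=(s_i-1)\sin^2(s_i+\varphi_i),\\
\alpha_i=r_iG_{m_{i+1}}(\vartheta_i),\qquad \rho_{i+1}=\frac{r_ie^{\vartheta_i}}{s_i},\qquad \omega_{i+1}=\omega_is_i^{2m_{i+1}+5},
\end{gathered}
\end{equation}
and set $u=\alpha_n$. Again the domain is the set where all $|z_i|<1$. The phases $\varphi_i$ matter only modulo $\pi$.

\begin{theorem}\label{T2}
{\em Let A1, A2 and A4 hold, and let $0<\mu<1/(p_1\cdots p_n)$. There is a continuous increasing function $\Gamma$ with the following property. For every $x^0\ne0$ and $\delta\in L_\infty$, the solution of (\ref{sys}), (\ref{c2}) with $R=5|x^0|$ and $\varphi_i(0)=0$ exists on $[0,T)$ and satisfies
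\begin{equation}\label{est}
|x(t)|+|u(t)|\le\Gamma\big(\max\{|x^0|,\|\delta\|\}\big)\,\big(|x^0|\,w(t)\big)^\mu .
\end{equation}
With $u=0$ for $t\ge T$ and for $x^0=0$, this feedback yields ISS.}
\end{theorem}

Let us state the limits of these results. Theorem 1 asserts convergence of each solution, not Lyapunov stability or uniformity in the initial state. Unlike the feedback of \cite{dp}, both controllers are dynamic and non-periodic, and they are initialized from $x^0$. Their gains are unbounded as $t\to T$, although $u$ is bounded, and no robustness to measurement noise is claimed.

\section{BACKSTEPPING DESIGN}

We first consider controller (\ref{c1}). On its domain $|x_{i+1}-\alpha_i|\le2\rho_{i+1}$, and this holds trivially for $i=n$. By Lemma \ref{LF}(ii),
\begin{equation}\label{close}
|x_{i+1}-N(z_i)|\le\min\Big\{\frac{e^\Lambda+2R}{s_i},\ \sqrt{2/\Lambda}+\frac{2R}{\Lambda}\Big\}.
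\end{equation}
Note also that, for each $\bar v\in\R$, the set $N^{-1}(\bar v)$ accumulates at both $1$ and $-1$.

\begin{lemma}\label{Lex}
{\em The solution in Theorem 1 starts in the domain of the controller and exists on $[0,T)$.}
\end{lemma}

{\bf Proof.} At $t=0$ we have $|z_1|\le1/8$. If $|z_i|\le1/2$, then $s_i\le4/3$, $|\alpha_i|\le4/3$ and $\rho_{i+1}\ge3R/8\ge3(1+|x^0|)$. Hence $|z_{i+1}|\le1/2$, and the initial point lies in the domain.

Suppose that the maximal interval is $[0,t^*)$ with $t^*<T$. Assume that $X_{i-1}$, $\alpha_{i-1}$ and $\rho_i$ are Lipschitz on $[0,t^*)$ and that $\inf\rho_i>0$. This is true for $i=1$. Then $X_i$ is bounded, and
\[
|\rho_i\dot z_i-f_i(X_i,x_{i+1})|\le C.
\]
Since $x_i=\alpha_{i-1}+\rho_i(z_i+\sin\tau_i)$, there is a point $X^+$ to which $X_i$ is arbitrarily close when $t$ is close to $t^*$ and $z_i$ is close to $1$. By A2 choose $\bar v$ with $f_i(X^+,\bar v)<-C$.

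By (\ref{close}) there is $t_1<t^*$ with the following property. For every $\zeta\in N^{-1}(\bar v)$ close enough to $1$, we have $\dot z_i<0$ whenever $t\ge t_1$ and $z_i$ is near $\zeta$. Taking such a $\zeta>z_i(t_1)$ shows that $\sup z_i<1$. In the same way $\inf z_i>-1$.

Thus $s_i$, $\alpha_i$ and $x_{i+1}$ are bounded. Hence so are $c_i$, $b_i$, $1/b_i$ and the derivatives of $x_i$, $z_i$, $c_i$, $b_i$. The assumption therefore holds for $i+1$. After $n$ steps we find that the solution stays in a compact subset of the domain, which contradicts maximality. \eop

Theorem 1 is reduced to the following statement about one step.

\begin{theorem}\label{T3}
{\em Consider the solution in Theorem 1 and fix $i\le n$. Suppose that there are $\mu>0$ and a point $X_i^*$ with $\Phi_i(t,X_i^*,\delta)\equiv0$ such that, as $t\to T$,
\begin{enumerate}
\item[C1:] $w+|X_i-X_i^*|+|\dot\alpha_{i-1}|+|\dot\rho_i|=O(\Lambda^{6i-3}\rho_i)$,
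\item[C2:] $\rho_i=O(w^\mu)$.
\end{enumerate}
Then $b_i\to0$, and $x_{i+1}$ and $c_i$ tend to a zero $x_{i+1}^*$ of $f_i(X_i^*,\cdot)$ of odd order $p$. Moreover, C1 and C2 hold with $i+1$ in place of $i$, and with any positive exponent less than $\mu/p$ in place of $\mu$.}
\end{theorem}

Let us deduce Theorem 1. Part (i) follows from Lemma \ref{Lex} and $|z_1|<1$. By (\ref{Lam}), C1 and C2 hold for $i=1$ with $X_1^*=a$ and $\mu=1$. We apply Theorem 3 for $i=1,\dots,n$ in turn. At step $i$ the point $X_i^*$ annihilates $f_1,\dots,f_{i-1}$. By A2 it extends to an equilibrium with first coordinate $a$, so $\Phi_i$ vanishes at $X_i^*$, as required. Conditions C1 and C2 with index $n+1$ then give the estimate in (iii).

We turn to controller (\ref{c2}). It satisfies
\begin{equation}\label{rr}
r_{i+1}=r_ie^{\vartheta_i}\omega_is_i^{2m_{i+1}+4}\ge r_i\ge Rw,\qquad |x_{i+1}-\alpha_i|\le r_ie^{\vartheta_i}/s_i .
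\end{equation}
At $t=0$ we have $|z_1|\le1/5$. If $|z_i|\le1/4$, then $s_i\le16/15$, $\vartheta_i\le1/15$ and $|G_{m_{i+1}}(\vartheta_i)|\le10^{-3}$. Hence $|z_{i+1}|\le\frac{16}{15}(\frac15+10^{-3})<\frac14$. So the solution in Theorem 2 starts in the domain, and $s_i(0)\le2$.

\begin{theorem}\label{T4}
{\em Let A1, A2 and A4 hold, and fix $i\le n$ and $B\ge1$. There is a constant $C$, depending only on $B$ and the plant, with the following property. Suppose that $\|\delta\|\le B$ and that the solution in Theorem 2 satisfies on its maximal interval
\begin{enumerate}
\item[C3:] $r_i\le B$,\quad $|X_i|+|\dot X_{i-1}|+|\dot\alpha_{i-1}|+|\dot\rho_i|\le Br_i$,\quad $|\dot\omega_i|\le B\omega_i^2$.
\end{enumerate}
Then $s_i\le(1-1/p_i)\ln(B/r_i)+C$ and $|\dot x_i|\le Cr_i$ on that interval.}
\end{theorem}

Let us deduce Theorem 2. Fix $D$ and let $|x^0|,\|\delta\|\le D$. The constants below depend only on $D$, $K$ and the plant. Put $L=\Lambda+|\ln R|$ and $\mu_i=1/(p_1\cdots p_{i-1})$. For $\varepsilon>0$ and any $k$, the quantity $(Rw)^\varepsilon L^k$ is bounded uniformly in $t$ and in $R\le5D$. We prove by induction that C3 holds for some $B$ and that
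\begin{equation}\label{ind}
\omega_i\le CL^{k},\qquad r_i\le C(Rw)^{\mu_i}L^{k}\qquad\mbox{for some }k.
\end{equation}
For $i=1$ this follows from (\ref{Lam}).

Assume it for $i$, and write $m=m_{i+1}$. Theorem 4 and (\ref{rr}) give $s_i\le CL$ and $r_ie^{\vartheta_i}\le Cr_i^{1/p_i}$. This yields (\ref{ind}) for $i+1$, and in particular $r_{i+1}\le C$. Theorem 4 and C3 also give $|\dot z_i|\le C\omega_i$ and $|\dot r_i|\le C\omega_ir_i$. Hence $|\dot s_i|\le C\omega_is_i^2$ and $|\dot\vartheta_i|\le C\omega_is_i^3$. Using $1+\vartheta_i\le s_i$, we get
\begin{gather*}
|x_{i+1}|+|\dot\alpha_i|\le Cr_ie^{\vartheta_i}\omega_is_i^{2m+4}=Cr_{i+1},\\
|\dot\rho_{i+1}|\le C\omega_is_i^3\rho_{i+1}\le Cr_{i+1},\qquad
|\dot\omega_{i+1}|\le C\omega_is_i\,\omega_{i+1}\le C\omega_{i+1}^2 .
\end{gather*}
Together with $|X_i|+|\dot X_i|\le Cr_i\le Cr_{i+1}$, this is C3 for $i+1$.

On any interval $[0,t^*)$ with $t^*<T$, the bounds $s_i\le CL$ keep the solution in a compact subset of the domain. So the solution exists on $[0,T)$. From C3 and (\ref{ind}) with index $n+1$ we obtain $|x|+|u|\le C(D,\mu)(Rw)^\mu$, which is (\ref{est}).

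By A1 and A4 the state stays at the origin under $u=0$. Extend $w$ by zero for $t\ge T$. Considering the cases $\|\delta\|\le|x^0|$ and $\|\delta\|>|x^0|$ gives ISS with $\beta(\sigma,t)=\Gamma(\sigma)\sigma^\mu(w(t)^\mu+e^{-t})$ and $\gamma(\sigma)=\Gamma(\sigma)\sigma^\mu$. It remains to prove Theorems 3 and 4.

\section{PROOF OF THEOREM 3}

We drop the index $i$ and write
\[
v=x_{i+1},\qquad h=f_i(X_i^*,\cdot),\qquad r=\Lambda^{6i}\rho_i,\qquad\eta=\Lambda^{-2},\qquad M=\sqrt{(\alpha-c)^2+w^2}.
\]
We use $\tau=\tau_i$ as time, and a prime denotes $d/d\tau=\Lambda^{-6i}d/dt$. By (\ref{Lam}), $\int\eta\,d\tau=\int\Lambda^{6i-2}dt\ge\int\dot\Lambda\,dt/K=\infty$. In particular $\tau$ runs through $[0,\infty)$. All estimates in this section refer to $\tau\to\infty$, and constants may depend on the solution.

From (\ref{Lam}), C1 and C2 we have
\begin{equation}\label{slow}
r\to0,\qquad w+|X-X^*|+|\dot\alpha_{i-1}|+|\dot\rho_i|=o(r),\qquad (\ln r)'=o(\eta),\qquad\Lambda'=O(\Lambda^{-4}).
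\end{equation}
By A1, also $\Phi_i=o(r)$. Differentiating $z$ and using (\ref{c1}), we obtain
\begin{equation}\label{dyn}
z'=\frac{f(X,v)}r-\cos\tau+o(1),\qquad c'=\eta(\alpha-c),\qquad b'=\eta(M-b),\qquad|v-\alpha|\le\frac{2Rb}\Lambda .
\end{equation}

{\bf Step 1. Convergence to a zero of odd order.} By (\ref{close}), $v-N(z)\to0$. Let $h(\bar v)\ne0$. Since $X\to X^*$ and $r\to0$, there is a time after which $z'$ has the sign of $h(\bar v)$ whenever $N(z)$ is near $\bar v$. After that time, each point of $N^{-1}(\bar v)$ can be crossed by $z$ in one direction only.

Taking $h(\bar v)<0$ gives $\limsup z<1$, and taking $h(\bar v)>0$ gives $\liminf z>-1$. The zeros of $h$ are isolated, because $h$ is analytic and onto. So if $\liminf z<\limsup z$, some $\zeta$ strictly between them has $h(N(\zeta))\ne0$. This $\zeta$ would be crossed infinitely often in both directions, which is impossible.

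Hence $z\to z^*\in(-1,1)$ and $s\to s^*<\infty$, and both $\alpha$ and $v$ tend to $v^*=N(z^*)$. Since $\int\eta\,d\tau=\infty$, it follows from (\ref{dyn}) that $c\to v^*$, $M\to0$ and $b\to0$.

As $v$ is bounded, A1 and (\ref{slow}) now give
\begin{equation}\label{zh}
z'=h(v)/r-\cos\tau+o(1).
\end{equation}
Let $I_k=[2\pi k,2\pi(k+1)]$. From here on, a subscript $k$ on a signal denotes its value at $\tau=2\pi k$. Since $z$ converges, integration by parts gives $\int_{I_k}(1\pm\cos\tau)z'\,d\tau\to0$. Therefore
\begin{equation}\label{dither}
\int_{I_k}(1\pm\cos\tau)\,\frac{h(v)}r\,d\tau\to\pm\pi .
\end{equation}
Thus $h$ takes both signs in every neighbourhood of $v^*$, and $v^*$ is a zero of $h$ of some odd order $p$.

Put $q=r^{1/p}$. For large $\tau$ we have $w\le r\le q$, and $(\ln q)'=o(\eta)$. By (\ref{zh}) there is $\kappa>0$ such that, for large $\tau$,
\begin{equation}\label{fast}
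|v-v^*|>\kappa q\quad\Longrightarrow\quad|z'|\ge1\ \mbox{ and }\ {\rm sign}\,z'={\rm sign}\,h(v).
\end{equation}
Define $S=q+b+|c-v^*|$. Then (\ref{dyn}) gives
\begin{equation}\label{Sp}
|S'|\le|q'|+|b'|+|c'|\le\eta(S+2M).
\end{equation}
Our aim is to show that $M+S=O(q)$ and $b\asymp q$.

{\bf Step 2. Freezing the slow variables.} For a time $\sigma$ and $\zeta\in(-1,1)$ put
\[
A_\sigma(\zeta)=F\big(\Lambda(\sigma),s^*,N(\zeta)-c(\sigma)\big).
\]
On $[\sigma,\sigma+2\pi]$, both $\Lambda$ and $c$ vary by $o(\Lambda^{-2})$, because of (\ref{slow}) and $|c'|\le\Lambda^{-2}M$. Also $s-s^*=o(1)$ and $N(z)-c=o(1)$.

Join the true and the frozen arguments of $F$ by a segment. By Lemma \ref{LF}(iii), $\ln M$ varies by $o(1)$ along it. Applying Lemma \ref{LF}(iii) again, we see that $F$ varies by $o(M)$. Thus, as $\sigma\to\infty$,
\begin{equation}\label{frozen}
\alpha(\tau)-c(\tau)=A_\sigma(z(\tau))+o(M(\tau))\qquad\mbox{uniformly in }\tau\in[\sigma,\sigma+2\pi].
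\end{equation}
In particular, on this interval $|A_\sigma(z)|\le2M$ and $M\le2(|A_\sigma(z)|+w(\sigma))$.

{\bf Step 3. We prove that $M=O(S)$.} At times when $|v-v^*|\le\kappa q$, we have
\[
M\le w+|\alpha-v|+\kappa q+|c-v^*|\le CS.
\]
Let $(\sigma,\sigma_1)$ be a component, with $\sigma$ large, of the open set of times where $|v-v^*|>\kappa q$. By (\ref{fast}), $z$ is monotone on it with speed at least $1$. Since $z$ converges, $\sigma_1-\sigma\le1$.

The analytic function $N$ is monotone on each side of $z^*$ near $z^*$, and $N(z^*)=v^*$. So for $\tau\in[\sigma,\sigma_1]$, the number $N(z(\tau))$ lies in the convex hull of $N(z(\sigma))$, $N(z(\sigma_1))$ and $v^*$. By Lemma \ref{LF}(i),
\[
|A_\sigma(z(\tau))|\le\max\big\{|A_\sigma(z(\sigma))|,\ |A_\sigma(z(\sigma_1))|,\ |v^*-c(\sigma)|\big\}.
\]
Let $\bar M$ be the maximum of $M$ on $[\sigma,\sigma_1]$. We know that $M\le CS$ at both endpoints. Step 2 therefore gives $\bar M\le C(S(\sigma)+S(\sigma_1))$, with $C$ independent of the component.

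By (\ref{Sp}) and Gronwall's lemma, $S=S(\sigma)+o(S(\sigma)+\bar M)$ on $[\sigma,\sigma_1]$. It follows first that $\bar M\le CS(\sigma)$, and then that $S\ge S(\sigma)/2$ on this interval. This proves $M=O(S)$.

By (\ref{Sp}), (\ref{slow}) and (\ref{dyn}), we now have, uniformly on $I_k$,
\begin{equation}\label{window}
|c-c_k|+|b-b_k|+|S-S_k|+|v-\alpha|=o(S_k),\qquad q=(1+o(\eta_k))q_k,\qquad\eta=(1+o(1))\eta_k .
\end{equation}

{\bf Step 4. The virtual control is close to $v^*$ on average.} Let $Y_k(\zeta)=c_k+A_{2\pi k}(\zeta)$. By (\ref{frozen}) and (\ref{window}), there are $\varepsilon_k\to0$ such that
\[
|v-Y_k(z)|+|\alpha-Y_k(z)|\le\varepsilon_kS_k\qquad\mbox{on }I_k.
\]
Consider the open sets
\[
U^\pm=\{\zeta\in(-1,1):\ \pm(Y_k(\zeta)-v^*)>2\kappa q_k+\varepsilon_kS_k\}.
\]
If $\tau\in I_k$ and $z\in U^+$, then $v-v^*>\kappa q$. By (\ref{fast}), $|z'|\ge1$ at all such times, and the sign of $z'$ is always the same. The measure of the set of these times is therefore at most
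\[
\Big|\int_{I_k}{\bf1}_{U^+}(z)\,z'\,d\tau\Big|=\Big|\int_{z_k}^{z_{k+1}}{\bf1}_{U^+}(\zeta)\,d\zeta\Big|\le|z_{k+1}-z_k|=o(1).
\]
The same holds for $U^-$. On these two sets of times we use $|\alpha-v^*|\le M+|c-v^*|=O(S_k)$. At all other times in $I_k$ we have $|\alpha-v^*|\le2\kappa q_k+2\varepsilon_kS_k$. Hence
\begin{equation}\label{mean}
\int_{I_k}|\alpha-v^*|\,d\tau\le4\pi\kappa q_k+o(S_k).
\end{equation}

{\bf Step 5. Upper bounds.} Let $V=2|c-v^*|+b$. By (\ref{dyn}),
\[
|c-v^*|'\le\eta\big(|\alpha-v^*|-|c-v^*|\big),\qquad b'\le\eta\big(|\alpha-v^*|+|c-v^*|+w-b\big).
\]
So $V'\le\eta\,(3|\alpha-v^*|+w-V/2)$. Integrate this over $I_k$, using (\ref{window}), (\ref{mean}) and $S_k\le q_k+V_k$. For large $k$ we get
\[
V_{k+1}\le(1-2\eta_k)V_k+C\eta_kq_k .
\]
Since $q_{k+1}=(1+o(\eta_k))q_k$, it follows that
\[
\frac{V_{k+1}}{q_{k+1}}\le(1-\eta_k)\frac{V_k}{q_k}+C\eta_k .
\]
Thus $V_k/q_k$ is bounded. By (\ref{window}), Step 3 and (\ref{zh}),
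\begin{equation}\label{upper}
S+M+|v-v^*|=O(q),\qquad h(v)=O(r),\qquad z'=O(1).
\end{equation}

{\bf Step 6. The lower bound for $b$.} Subtracting the two relations (\ref{dither}) gives $\int_{I_k}r^{-1}h(v)\cos\tau\,d\tau\to\pi$. By (\ref{upper}) we may replace $r$ by $r_k$ in this integral. We may also subtract the constant $h(c_k)$ from $h(v)$.

Both $v$ and $c_k$ are within $O(q_k)$ of a zero of order $p$, so $|h(v)-h(c_k)|\le Cq_k^{p-1}|v-c_k|$. Hence $\int_{I_k}|v-c_k|\,d\tau\ge q_k/C$. By (\ref{window}) and (\ref{upper}), $|v-c_k|\le M+o(q_k)$. So there is $\lambda>0$ with $\int_{I_k}M\,d\tau\ge2\lambda q_k$ for large $k$.

Integrating $b'=\eta(M-b)$ over $I_k$ gives $b_{k+1}\ge(1-7\eta_k)b_k+\lambda\eta_kq_k$. Consequently
\[
\frac{b_{k+1}}{q_{k+1}}\ge(1-8\eta_k)\frac{b_k}{q_k}+\frac{\lambda\eta_k}2
\]
for large $k$. Thus $b_k/q_k$ is bounded away from zero. With (\ref{window}) and (\ref{upper}), this shows that $b\asymp q$.

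{\bf Step 7. Passing to the next equation.} We now have $\rho_{i+1}\asymp q/\Lambda$. By (\ref{upper}), the derivatives $s'$, $(N(z))'$ and $b'/b$ are bounded, and $c'=O(q)$. Hence $(\ln\rho_{i+1})'=O(1)$, and Lemma \ref{LF}(iii) gives $\alpha'=O(\Lambda^2q)$. In the original time,
\[
|\dot\alpha_i|+|\dot\rho_{i+1}|=O(\Lambda^{6i+2}q)=O(\Lambda^{6i+3}\rho_{i+1}).
\]
With $X_{i+1}^*=(X_i^*,v^*)$ we also have $w+|X_{i+1}-X_{i+1}^*|=O(q)=O(\Lambda\rho_{i+1})$. This is C1 for $i+1$. Finally, $q=O\big((\Lambda^{6i}w^\mu)^{1/p}\big)$, which gives C2 for $i+1$ with any exponent less than $\mu/p$. Theorems 3 and 1 are proved. \eop

\section{PROOF OF THEOREM 4}

We drop the index $i$ and write $v=x_{i+1}$, $m=m_{i+1}$ and $G=G_m$. Put $\ell=(1-1/p)\ln(B/r)\ge0$, and define $\xi$ by
\[
v=re^\ell\xi=B^{1-1/p}r^{1/p}\xi .
\]
By (\ref{rr}),
\begin{equation}\label{xi}
|\xi-e^{-\ell}G(\vartheta)|\le e^{\vartheta-\ell}/s,\qquad|\xi|\le(\sqrt m+1)e^{\vartheta-\ell}.
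\end{equation}
We use the time $\tau$ given by $d\tau=\omega\,dt$, and note that $\omega\ge1$. Let
\[
\tilde f(t,X,r,\xi)=r^{-1}f(t,X,B^{1-1/p}r^{1/p}\xi).
\]
By C3, A1 and A4, there is $B_1$, depending only on $B$ and the plant, such that
\begin{equation}\label{dyn2}
|z'-\tilde f|\le B_1,\qquad|(\ln r)'|\le2B,\qquad|\ell'|\le2B,\qquad\varphi'=s,\qquad s'=2s^2\langle z,z'\rangle .
\end{equation}

{\bf Step 1. Values that push inwards.} Let $Q$ be the compact set of points $P=(t,X,r,z)$ with $t$ taken modulo the period, $0\le r\le B$, $|X|\le Br$ and $1/2\le|z|\le1$. Let $L_0$ be a Lipschitz constant of $f$ on the unit ball. By A4, as $r\to0$ with $\xi$ bounded,
\[
|\tilde f-H(t,B^{1-1/p}\xi)|\le L_0B+o(1).
\]
In particular, $\tilde f$ is bounded when $0<r\le B$, $|X|\le Br$ and $\xi$ is bounded.

For each $P_0\in Q$ there is $\xi_0$ such that
\begin{equation}\label{good}
\langle z,\tilde f(t,X,r,\xi)\rangle\le-B_1-1
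\end{equation}
for all $(P,\xi)\in Q\times\R^m$ near $(P_0,\xi_0)$ with $r>0$. This follows from A2 if $r>0$ at $P_0$, and from the condition on $H$ in A4 if $r=0$ at $P_0$.

By compactness there are a finite set $\Xi$ and $\varepsilon>0$ with the following property. For each $P_0\in Q$ there is $\xi_0\in\Xi$ such that (\ref{good}) holds whenever $P\in Q$, $r>0$, ${\rm dist}(P,P_0)\le\varepsilon$ and $|\xi-\xi_0|\le\varepsilon$. Let $C_0$ be a constant from Lemma \ref{LG} that serves for all points of $\Xi$ with accuracy $\varepsilon/4$.

{\bf Step 2. The phase $\theta=s+\varphi$ cannot advance quickly.} We claim that there is $\Delta>0$ such that the following holds for all large $C_1$. If $s\ge\ell+C_1$ on $[\sigma_0,\sigma_1]$, and $\theta$ passes there from $j\pi$ to $j\pi+\pi/2$ for an integer $j$ while staying between these values, then $\sigma_1-\sigma_0\ge\Delta$.

Suppose that $\sigma_1-\sigma_0<\Delta\le1/(2B)$ and $C_1\ge C_0+3$. Let $P_0$ and $\ell_0$ be the values of $P$ and $\ell$ at $\sigma_0$. On $[\sigma_0,\sigma_1]$ we have $P\in Q$ and $|\ell-\ell_0|\le1$. Take $\xi_0$ from Step 1. By Lemma \ref{LG} and continuity, there is a nondegenerate interval $J=[\vartheta^-,\vartheta^+]\subset[0,\ell_0+C_0+1]$ on which $|e^{-\ell_0}G-\xi_0|<\varepsilon/4$.

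We have $\vartheta(\sigma_0)=0$ and $\vartheta(\sigma_1)=s(\sigma_1)-1\ge\ell_0+C_0+1$. Let $\sigma_2\le\sigma_1$ be the first time at which $\vartheta=\vartheta^+$. On $[\sigma_0,\sigma_2]$, (\ref{xi}) gives $|\xi|\le(\sqrt m+1)e^{C_0+2}$. By Step 1, C3 and (\ref{dyn2}), the speed of $P$ there is bounded by a constant independent of $\Delta$ and $C_1$. So ${\rm dist}(P,P_0)\le\varepsilon$ on $[\sigma_0,\sigma_2]$ if $\Delta$ is small.

At the times in $[\sigma_0,\sigma_2]$ when $\vartheta\in J$, (\ref{xi}) gives
\[
|\xi-\xi_0|\le\varepsilon/4+(e^{2B\Delta}-1)(|\xi_0|+\varepsilon)+e^{C_0+2}/C_1\le\varepsilon ,
\]
provided that $\Delta$ is small and $C_1$ is large. At these times (\ref{good}) and (\ref{dyn2}) yield $s'\le-2s^2$ and $\theta'=s'+s<0$. Since $\sin2\theta\ge0$,
\[
\vartheta'=s'\sin^2\theta+(s-1)\,\theta'\sin2\theta\le0 .
\]
So $\vartheta$ cannot cross $J$ upwards, which contradicts the definition of $\sigma_2$. The claim is proved, with $\Delta$ and the lower bound on $C_1$ depending only on $B$ and the plant.

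{\bf Step 3. The bound on $s$.} Increase $C_1$ so that $C_1\ge\pi/\Delta+2B$. Consider an interval of length $l$ on which $s\ge\ell+C_1$. If $\theta$ increases by $\Theta$ over this interval, then the interval contains at least $\Theta/\pi-2$ disjoint passages of the kind considered in Step 2. Hence $\Theta\le2\pi+\pi l/\Delta$.

On the same interval $\varphi'=s\ge C_1$. So the increment of $s-\ell=\theta-\varphi-\ell$ is at most
\[
2\pi+(\pi/\Delta+2B-C_1)\,l\le2\pi .
\]
Initially $s-\ell\le2\le C_1$. Therefore $s\le\ell+C_1+2\pi$ on the whole maximal interval.

Since $\vartheta\le s$, (\ref{xi}) shows that $\xi$ is bounded. By Step 1, $\tilde f$ is bounded, and so $|\dot x_i|\le r|\tilde f|+|\Phi_i|\le Cr$. Theorems 4 and 2 are proved. \eop

\begin{thebibliography}{99}
\small
\bibitem{kor} V.~I. Korobov, Controllability and stability of certain nonlinear systems, \emph{Differ. Uravn.} 9 (1973).
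\bibitem{kkk} M. Krsti\'c, I. Kanellakopoulos and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}, Wiley, 1995.
\bibitem{fkk} R.~A. Freeman, M. Krsti\'c and P.~V. Kokotovi\'c, Robustness of adaptive nonlinear control to bounded uncertainties, \emph{Automatica} 34 (1998).
\bibitem{kka} I. Karafyllis, M. Krstic and A. Aslanidis, Deadzone-adapted disturbance suppression control for strict-feedback systems, arXiv:2402.17222.
\bibitem{cp} J.-M. Coron and L. Praly, Adding an integrator for the stabilization problem, \emph{Systems Control Lett.} 17 (1991).
\bibitem{ql} C. Qian and W. Lin, A continuous feedback approach to global strong stabilization of nonlinear systems, \emph{IEEE Trans. Automat. Control} 46 (2001).
\bibitem{kp} V.~I. Korobov and S.~S. Pavlichkov, Global properties of the triangular systems in the singular case, \emph{J. Math. Anal. Appl.} 342 (2008).
\bibitem{pg} S.~S. Pavlichkov and S.~S. Ge, Global stabilization of the generalized MIMO triangular systems with singular input-output links, \emph{IEEE Trans. Automat. Control} 54 (2009).
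\bibitem{dp} S. Dashkovskiy and S.~S. Pavlichkov, Input-to-state stabilization of the perturbed systems in the generalized triangular form, arXiv:1008.4674.
\bibitem{sontag} E.~D. Sontag, Smooth stabilization implies coprime factorization, \emph{IEEE Trans. Automat. Control} 34 (1989).
\bibitem{nus} R.~D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, \emph{Systems Control Lett.} 3 (1983).
\bibitem{mar} B. M{\aa}rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems Control Lett.} 6 (1985).
\bibitem{irs} A. Ilchmann, E.~P. Ryan and C.~J. Sangwin, Tracking with prescribed transient behaviour, \emph{ESAIM Control Optim. Calc. Var.} 7 (2002).
\bibitem{bir} T. Berger, A. Ilchmann and E.~P. Ryan, Funnel control of nonlinear systems, \emph{Math. Control Signals Systems} 33 (2021).
\bibitem{survey} T. Berger, A. Ilchmann and E.~P. Ryan, Funnel control -- a survey, arXiv:2310.03449.
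\bibitem{br} C.~P. Bechlioulis and G.~A. Rovithakis, A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems, \emph{Automatica} 50 (2014).
\bibitem{lt} J.~G. Lee and S. Trenn, Asymptotic tracking via funnel control, \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019.
\bibitem{wtp} W. Wang, Y. Tan and Y. Pu, Model-free output tracking of nonlinear systems via high-frequency dither, arXiv:2611.36968.
\bibitem{sqs} Z. Su, C. Qian and J. Shen, Interval homogeneity-based control for a class of nonlinear systems with unknown power drifts, \emph{IEEE Trans. Automat. Control} 62 (2017).
\bibitem{ml} Y. Man and Y. Liu, Global adaptive stabilization and practical tracking for nonlinear systems with unknown powers, \emph{Automatica} 100 (2019).
\bibitem{song} Y. Song, Y. Wang, J. Holloway and M. Krstic, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, \emph{Automatica} 83 (2017).
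\bibitem{bl} R.~W. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, \emph{IEEE Trans. Automat. Control} 45 (2000).
\bibitem{dra} S. Drakunov, \"U. \"Ozg\"uner, P. Dix and B. Ashrafi, ABS control using optimum search via sliding modes, \emph{IEEE Trans. Control Syst. Technol.} 3 (1995).
\end{thebibliography}

\end{document}
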